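# Locally Stable Neural ODEs Are Universal Beyond Their Regions of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs built with the Zubov projection layer of Harting, Johansson, Tarbouriech and Barreau are exponentially stable by construction, and their region of attraction (ROA) is a sublevel set of a neural network. The known approximation guarantee is confined to compact subsets of the true ROA and rests on an unresolved density hypothesis. We add one term to the layer and prove a guarantee on the whole state space, for explicit networks. On any compact set, the dynamics are approximated uniformly outside an arbitrarily small neighborhood of finitely many points, while the model ROA fills the true one from inside. No exceptional points are needed if every compact invariant subset of the ROA boundary contains an equilibrium. In general they cannot be avoided by any standard feedforward description of the ROA, and in the plane we determine exactly when they are needed. The target need only be locally Lipschitz and asymptotically stable, with a necessary topological condition in dimensions four and five.

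## I. Introduction

A system

$$\dot x=f(x),\qquad x\in D\subseteq\mathbb R^n,\tag{1}$$

with a locally stable equilibrium often has other attractors or diverging solutions as well. The boundary of the region of attraction (ROA) $\mathcal R$ separates these behaviors from recovery to the equilibrium. A model used to study large disturbances should therefore be accurate on both sides of this boundary. One would also like to read the ROA of the model directly from its parameters.

These two requirements are in tension. If the model ROA is bounded by a level set of a neural network, the model vector field must be tangent to that level set. The true boundary may be unbounded or fractal, and the level sets of a true Lyapunov function are crossed by the flow. This paper determines how far the two requirements can be reconciled.

### A. Related Works

Manek and Kolter [2] enforce global stability by projecting a neural vector field along the gradient of a learned Lyapunov function. Harting *et al.* [1] introduce a projection for which the model ROA is exactly a sublevel set. Their universal approximation result [1, Theorem 2 and Corollary 2] has three restrictions:

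1. It holds only on compact subsets of $\mathcal R$.
2. It requires $f$ to be $\mathcal C^1$, and $\mathcal C^3$ near the origin, with Hurwitz Jacobian.
3. It assumes that the network classes for the Lyapunov and profile functions are dense, which is left open.

Lyapunov candidates of the form $\|g\|^2$, with $g$ an invertible network, appear in [3]–[5]. Building on [7], [8], Jongeneel [6] proves that they certify hyperbolic sinks on arbitrary compact subsets of the ROA. Liu [9] proves a semiglobal result for another architecture when $f$ has an asymptotically stable homogeneous leading part. These results approximate certificates for a given field. They do not give approximation of the field on or across $\partial\mathcal R$ by a model with an exactly known ROA.

We use coordinates in which trajectories are rays, an idea developed in [10]–[13]. Finding a hypersurface with prescribed approximate tangent directions is a directed embedding problem. For closed hypersurfaces there is no general existence principle unless singularities are allowed [14], so we give a direct construction. The role of equilibria and periodic orbits in $\partial\mathcal R$ is classical [15].

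### B. Contributions

**Universal approximation on the whole domain:** We remove the three restrictions above (Theorem 3). On any compact $K\subset D$, the error is at most $\varepsilon$ outside an arbitrarily small neighborhood of a finite set. This set is empty under a condition on $K\cap\partial\mathcal R$ that covers gradient and damped mechanical systems. The main step constructs a smooth sphere inside $\mathcal R$ that is almost tangent to the flow (Theorem 2).

**Flow and ROA:** The models keep the guarantees of [1] (Proposition 1), and they track solutions from compact subsets of $\mathcal R$ for all time (Corollary 1). Our topological hypothesis is necessary (Proposition 2).

**Sharpness:** For every $n\ge2$, there is a polynomial field such that no uniformly close model attracting a fixed neighborhood has an ROA described by a standard feedforward network (Theorem 4). For $n=2$, exceptional points are needed if and only if $\partial\mathcal R$ properly contains a periodic orbit (Theorem 5).

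### C. Organization

Section II states the problem and Section III defines the models. Section IV proves universal approximation, and Section V studies the model flow. Section VI proves sharpness, Section VII gives examples, and Section VIII concludes. The longer constructions are in the Appendix.

### D. Notation

Smooth means $\mathcal C^\infty$. We write $B_r$ for the open ball of radius $r$ about the origin and $\mathbb S$ for the unit sphere. Boundaries are taken in $\mathbb R^n$. We set $\nu_V\triangleq\nabla V/\|\nabla V\|$, with $\nu_V=0$ at critical points. The flows of $f$ and $\hat f$ are $\pi$ and $\hat\pi$.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*Lyapunov functions.* Let $f$ be locally Lipschitz on a domain $D\ni0$, and let the origin be asymptotically stable with ROA $\mathcal R$. This set is open, connected and invariant. Its compact subsets are attracted uniformly, so it is simply connected.

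**Lemma 1** (Kurzweil; see [16, Theorem 4.17]). *There is a smooth positive definite $W:\mathcal R\to\mathbb R$ such that $\nabla W^\top f<0$ on $\mathcal R\setminus\{0\}$ and every set $W_c\triangleq\{W\le c\}$ is compact.*

We fix such a $W$. A *trapping domain* is a compact smooth $n$-dimensional submanifold with boundary $Q\subset\mathcal R$ such that $0\in Q^\circ$ and $f$ points strictly inward along $\partial Q$. Each $W_c$ with $c>0$ is one.

**Lemma 2** (cf. [10]). *Any two trapping domains are diffeomorphic.*

*Proof.* Let $Q$ be one, and take any $c>0$ with $W_c\subset Q^\circ$. A smooth field $X$ close to $f$ points inward along $\partial Q$ and satisfies $\nabla W^\top X<0$ on the compact set $Q\setminus W_c^\circ$. Every orbit of $X$ in this set runs from $\partial Q$ to $\partial W_c$ in finite time and meets both transversally. Thus $Q$ is $W_c$ with a collar attached, and is diffeomorphic to it. The same small $c$ serves for two domains. ∎

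*Networks.* Fix $d>0$. The rectified Huber unit $\varrho(s)$ equals $0$ for $s\le0$, $s^2/(2d)$ for $0<s<d$, and $s-d/2$ otherwise. It restricts to a homeomorphism of $[0,\infty)$. Let $\sigma$ be $\varrho$ or $\tanh$. A *network* is a map $x\mapsto M\sigma(M'x+b)$ of any finite width.

**Lemma 3** ([17, Theorem 4.1]). *Networks approximate every $\mathcal C^1$ map on $\mathbb R^n$, together with its first derivatives, uniformly on compact sets. In particular, they approximate every continuous map on a compact set uniformly.*

### B. Problem Formulation

**Assumption 1.**

1. The field $f$ is locally Lipschitz on $D$, and the origin is an asymptotically stable equilibrium.
2. Some trapping domain is diffeomorphic to $\overline B_1$.

If $Df(0)$ exists and is Hurwitz, a small ellipsoid is a trapping domain. Hence the hypotheses of [1] imply Assumption 1 in every dimension. For $n\ne4,5$, item 2 follows from item 1. Indeed, $W_c$ is contractible and bounded by a homotopy sphere [10], so it is a ball by classical results for $n\le3$ and by the $h$-cobordism theorem for $n\ge6$; see [13, Section 1.1].

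**Problem:** Given compact sets $\Omega\subset\mathcal R$ and $K\subset D$, find a neural field that is close to $f$ on $K$, is exponentially stable by construction, and has an explicit ROA lying between $\Omega$ and $\mathcal R$.

## III. Locally Stable Neural ODEs

Let $g$ be an invertible residual network [18]:

$$g=(\mathrm{id}+G_L)\circ\dots\circ(\mathrm{id}+G_1),\quad G_k(x)=M_k\sigma(M_k'x+b_k),\quad\|M_k\|\|M_k'\|<1.\tag{2}$$

It is a $\mathcal C^1$ diffeomorphism of $\mathbb R^n$, the matrices $Dg$ and $(Dg)^{-1}$ are bounded, and $Dg$ is Lipschitz. Take an $\mathbb R^n$-valued network $N_0$, scalar networks $N_1,N_2$, and $\mu>0$. Define

$$\widehat V\triangleq\|g-g(0)\|^2,\qquad\hat\nu\triangleq\nu_{\widehat V},\qquad\hat f_0\triangleq N_0-N_0(0),$$

$$\hat\omega(x)\triangleq\varrho\big(N_1(x)-N_1(0)\big)+\mu\|x\|+\varrho\big(\widehat V(x)-1\big)N_2(x),\tag{3}$$

$$\hat f\triangleq\hat f_0-\hat\nu\hat\nu^\top\hat f_0-\hat\nu\,\hat\omega\,(1-\widehat V^2).\tag{4}$$

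Let $\mathcal M$ be the class of these fields, and $\mathcal M_0$ the subclass with $N_2=0$.

Formula (4) is the Zubov projection layer of [1]. The class $\mathcal M_0$ is the implementation proposed there, up to a normalization and the choice of component networks. Our addition is the last term of (3). It vanishes on $\{\widehat V\le1\}$ and lets the model cross the outer level sets in either direction. Remark 2 shows that it is needed even for uniform approximation on $\mathcal R$ itself.

We write $\widehat{\mathcal R}\triangleq\{\widehat V<1\}$. Section V verifies that this is the ROA of $\hat f$ for all parameter values.

## IV. Universal Approximation

### A. Universal Approximation Given a Target

A *chart* is an orientation-preserving smooth diffeomorphism $H:\mathbb R^n\to\mathcal R$ with $H(0)=0$.

**Definition 1.** Let $\Omega\subset\mathcal R$ and $K\subset D$ be compact. An *$\varepsilon$-target* for $(\Omega,K)$ is a function $V=\|H^{-1}\|^2$, with $H$ a chart, such that

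- **(T1)** $V<1$ on $\Omega$;
- **(T2)** $\nu_V^\top f<\varepsilon$ on $\mathcal R$;
- **(T3)** $|\nu_V^\top f|<\varepsilon$ on $K\cap\{V=1\}$.

The target in [1] solves the Zubov equation for $f$, so it reaches the value $1$ only at $\partial\mathcal R$. Here $\{V=1\}$ is a smooth sphere inside $\mathcal R$.

The following lemma is a variant of known results on invertible networks [8]. Appendix A proves it for the architecture (2).

**Lemma 4.** *For every chart $H$ and compact $Z\subset\mathcal R$, maps of the form (2) approximate $H^{-1}$ and its derivative uniformly on $Z$.*

**Theorem 1.** *Let $K'\subset K\subset D$ be compact, and suppose that an $\varepsilon$-target for $(\Omega,K')$ exists. Then some $\hat f\in\mathcal M$ satisfies $\Omega\subset\widehat{\mathcal R}$, $\{\widehat V\le1\}\subset\mathcal R$, and*

$$\|f-\hat f\|\le2\varepsilon\ \text{ on }K',\qquad\|f-\hat f\|\le\|f\|+\varepsilon\ \text{ pointwise on }K.$$

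*Proof.* Let $V=\|H^{-1}\|^2$ be the target and $Z=H(\overline B_2)$. Lemma 4 gives model functions $\widehat V_j\to V$ in $\mathcal C^1(Z)$. Their unit normals converge uniformly away from the origin, and $f$ is small near the origin. Hence $\nu_{\widehat V_j}^\top f\to\nu_V^\top f$ uniformly on $Z$. For large $j$ we have $\widehat V_j>1$ on $\partial Z$, so the connected set $\{\widehat V_j\le1\}$ lies in $Z\subset\mathcal R$.

Take $\widehat V=\widehat V_j$ with $j$ large. The function $p\triangleq\hat\nu^\top f$ is continuous on $D$ and vanishes at $0$. By compactness and the strict inequalities (T1)–(T3),

$$\widehat V<1\text{ on }\Omega,\qquad p<\varepsilon\text{ on }\{\widehat V\le1\},\qquad|p|<\varepsilon\text{ on }K'\cap\{\widehat V=1\}.$$

The last inequality extends to $K'\cap\{|\widehat V-1|\le\eta\}$ for some $\eta>0$. Let $\zeta:\mathbb R\to[0,1]$ be continuous, zero near $1$, and equal to one outside $(1-\eta,1+\eta)$. Set

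$$q\triangleq\zeta(\widehat V)\operatorname{sign}(p)\max\{|p|-\varepsilon,0\}.$$

Then $|p-q|\le\varepsilon$ on $K'$, and $|p-q|\le|p|\le\|f\|$ on $D$. Moreover, $q\le0$ on $\{\widehat V\le1\}$, and $q$ vanishes near the origin and near $\{\widehat V=1\}$. Define

$$a_1=\frac{-q}{1-\widehat V^2}\ \text{ on }\{\widehat V<1\},\qquad a_2=\frac{-q}{(1-\widehat V^2)\,\varrho(\widehat V-1)}\ \text{ on }\{\widehat V>1\},$$

and extend both by zero. They are continuous on $D$, with $a_1\ge0$, $a_1(0)=0$, and

$$-\big(a_1+\varrho(\widehat V-1)a_2\big)(1-\widehat V^2)=q.$$

By Lemma 3, choose $N_0,N_1,N_2$ close to $f,\varrho^{-1}(a_1),a_2$ on $K\cup\{0\}$, and take $\mu$ small. With $\hat\psi=-\hat\omega(1-\widehat V^2)$, we obtain $\|f-\hat f_0\|\le\varepsilon/2$ and $|q-\hat\psi|\le\varepsilon/2$ on $K$. Both bounds now follow from

$$f-\hat f=(I-\hat\nu\hat\nu^\top)(f-\hat f_0)+\hat\nu(p-q)+\hat\nu(q-\hat\psi).\qquad∎$$

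### B. Existence of a Target Lyapunov Function

**Definition 2.** A compact set $K\subset D$ is *admissible* if every nonempty compact invariant subset of $K\cap\partial\mathcal R$ contains an equilibrium.

Every compact set disjoint from $\partial\mathcal R$ is admissible. The definition requires neither regularity of $\partial\mathcal R$ nor hyperbolicity of its equilibria.

**Theorem 2.** *Let $f$ satisfy Assumption 1, let $\Omega\subset\mathcal R$ and $K\subset D$ be compact, and let $\varepsilon>0$.*

1. *If $K$ is admissible, there is an $\varepsilon$-target for $(\Omega,K)$.*
2. *In general, there is a finite set $A\subset\mathcal R\setminus\Omega$ such that, for every open $U\supset A$, there is an $\varepsilon$-target for $(\Omega,K\setminus U)$.*

The proof is given in Appendix B, and we outline it here. Choose a chart in which $f$ is nearly radial, and seek $\{V=1\}$ as a radial graph. Condition (T3) is automatic where the graph lies outside $K$ or where $f$ is small. It also holds where the graph is very steep. If every ray reaches a place of the first kind, we build the graph from plateaus at those places, joined by steep walls. Admissibility ensures that every ray does. For general $K$, a small perturbation steers all rays through arbitrarily small neighborhoods of finitely many points, and the plateaus are placed there.

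### C. Universal Approximation on the Whole Domain

We can now state the main result.

**Theorem 3.** *Let $f$ satisfy Assumption 1, let $\Omega\subset\mathcal R$ and $K\subset D$ be compact, and let $\varepsilon>0$. There is a finite set $A\subset\mathcal R\setminus\Omega$ such that, for every open $U\supset A$, some $\hat f\in\mathcal M$ satisfies*

$$\Omega\subset\widehat{\mathcal R}\subset\{\widehat V\le1\}\subset\mathcal R,\tag{5}$$

$$\|f(x)-\hat f(x)\|\le\varepsilon+\|f(x)\|\,\mathbf 1_U(x)\quad\text{for all }x\in K.\tag{6}$$

*If $K$ is admissible, one can take $A=U=\emptyset$. If $K\subset\mathcal R$, one can in addition take $\hat f\in\mathcal M_0$.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$, and then Theorem 1 with $K'=K\setminus U$. If $K\subset\mathcal R$, first enlarge $\Omega$ to contain $K$. Then $N_2$ has no effect on $K$ or on $\widehat V$, and can be set to zero. ∎

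**Remark 1.** The last sentence of Theorem 3 gives the conclusion of [1, Corollary 2] for explicit networks, without its density, differentiability and Hurwitz hypotheses. Since $U$ can have arbitrarily small measure, the theorem also gives models that converge to $f$ in $L^p_{\mathrm{loc}}(D)$ for every $1\le p<\infty$, and whose ROAs exhaust $\mathcal R$.

## V. Flow and Region of Attraction

We first check that the extra term preserves the guarantees of [1, Propositions 1–3]. The argument follows theirs.

**Proposition 1.** *Every $\hat f\in\mathcal M$ is locally Lipschitz. The origin is exponentially stable for $\hat f$, its ROA is $\widehat{\mathcal R}$, and the $\mathcal C^1$ sphere $\partial\widehat{\mathcal R}=\{\widehat V=1\}$ is invariant.*

*Proof.* The gradient $\nabla\widehat V=2Dg^\top(g-g(0))$ is locally Lipschitz. Both $\|\nabla\widehat V(x)\|$ and $\widehat V(x)^{1/2}$ lie between positive multiples of $\|x\|$. On bounded sets, for $x\neq0$,

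$$\|\hat\nu(x)-\hat\nu(y)\|\le\frac{2\|\nabla\widehat V(x)-\nabla\widehat V(y)\|}{\|\nabla\widehat V(x)\|}\le C\frac{\|x-y\|}{\|x\|}.$$

Thus $u\hat\nu$ is locally Lipschitz and vanishes at $0$ whenever the scalar function $u$ has these properties. Applying this twice in (4) shows that $\hat f$ is locally Lipschitz.

Along solutions,

$$\tfrac{d}{dt}\widehat V=-\|\nabla\widehat V\|\,\hat\omega\,(1+\widehat V)(1-\widehat V).$$

So $1-\widehat V$ solves a homogeneous linear equation and keeps its sign, including the value zero. On $\widehat{\mathcal R}$ we have $\hat\omega\ge\mu\|x\|$, which gives $\frac{d}{dt}\widehat V\le-k\widehat V(1-\widehat V^2)$ for some $k>0$. The remaining claims follow. ∎

**Corollary 1.** *In Theorem 3, $A$ and $\hat f$ can be chosen so that, in addition, $\|\pi(t,x)-\hat\pi(t,x)\|\le\varepsilon$ for all $x\in\Omega$ and $t\ge0$.*

*Proof.* Enlarge $\Omega$ to a set $W_C$, add it to $K$, and remove it from $U$. This does not affect admissibility. Choose $0<c<C$ with $W_c\subset B_{\varepsilon/2}$, and $\gamma>0$ with $\nabla W^\top f\le-2\gamma$ on $\{c\le W\le C\}$. Apply Theorem 3 with a tolerance $\varepsilon'\le\varepsilon$ so small that $\nabla W^\top\hat f\le-\gamma$ there.

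Both flows stay in $\Omega$, and both lie in $W_c$ after time $T=C/\gamma$. Before that time, Grönwall's inequality bounds their distance by $\varepsilon'Te^{\ell T}$, where $\ell$ is a Lipschitz constant of $f$ on $\Omega$. This is at most $\varepsilon$ for small $\varepsilon'$. ∎

**Proposition 2.** *Under Assumption 1.1, the conclusion of Theorem 3 implies Assumption 1.2.*

*Proof.* Take $\Omega=K=W_1$, $U$ disjoint from $\Omega$, and $\varepsilon$ small. Then $W_1$ is a trapping domain of $\hat f$. Approximating $(g-g(0))^{-1}$ in $\mathcal C^1(\overline B_{1/2})$ by a smooth embedding gives another trapping domain of $\hat f$, which is a ball. Apply Lemma 2 to $\hat f$. ∎

## VI. Necessity of the Exceptional Points

### A. An Obstruction in Every Dimension $n\ge2$

Write $x=(w,z)\in\mathbb C\times\mathbb R^{n-2}$ and $w=re^{i\varphi}$. The equations

$$\dot r=r(1-r^2)(4-r^2)(9-r^2),\qquad\dot\varphi=2(r^2-1)-r\sin\varphi,\qquad\dot z=-z\tag{7}$$

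define a polynomial field $f$ on $\mathbb R^n$. At the equilibrium $x_*=(1,0)$, the Jacobian has eigenvalues $-48$ and $-1$. This point plays the role of the origin. Set

$$K=\{\tfrac12\le r\le4,\ \|z\|\le1\},\qquad Z=\{\tfrac32\le r\le\tfrac52,\ \|z\|\le1\},\qquad\Sigma=Z\cap\{\varphi=0\}.$$

**Theorem 4.** *For every neighborhood $O$ of $x_*$ there is $\varepsilon_0>0$ with the following property. Let $\tilde f$ be any locally Lipschitz field on $\mathbb R^n$ with $\|f-\tilde f\|\le\varepsilon_0$ on $K$. If $x_*$ is an asymptotically stable equilibrium of $\tilde f$ with ROA $\widetilde{\mathcal R}\supset O$, then $\widetilde{\mathcal R}\cap\Sigma$ has infinitely many connected components.*

*Proof.* For small $\varepsilon_0$, the following strict inequalities on $K$ pass from $f$ to $\tilde f$:

- $\dot r>0$ at $r=\frac12$ and $r=\frac52$, and $\dot r<0$ at $r=\frac32$ and $r=4$;
- $\frac{d}{dt}\|z\|<0$ at $\|z\|=1$;
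- $\dot\varphi>\frac12$ on $Z$.

In particular, $K$ is positively invariant for both fields.

A backward orbit of $f$ starting near $x_*$, with $r>1$ and $z=0$, crosses $r=\frac32$ at some point $(w_0,0)$. The disk $\Delta=\{w_0\}\times\{\|z\|\le1\}$ is a compact subset of $\mathcal R$, so the flow of $f$ carries it into $O^\circ$ in a fixed time. By Grönwall's inequality, so does the flow of $\tilde f$ when $\varepsilon_0$ is small. Hence $\Delta\subset\widetilde{\mathcal R}$.

We next use Ważewski's argument [19]. A backward orbit of $\tilde f$ can leave $Z$ only through $\|z\|=1$, and does so transversally. For $n=2$ there is no exit. For $n\ge3$, if all backward orbits from $\Delta$ left $Z$, the $z$-coordinate of the exit point would retract a closed ball continuously onto its boundary. Thus some backward orbit in $\widetilde{\mathcal R}$ stays in $Z$. It crosses $\Sigma$ infinitely often.

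Suppose that two crossings lie in one component of $\widetilde{\mathcal R}\cap\Sigma$. This component is open in the convex set $\Sigma$, hence path connected. Closing the orbit arc by a path in it gives a loop in $\widetilde{\mathcal R}\cap K$ with nonzero winding number about $\{r=0\}$. The forward flow shrinks this loop to $x_*$ within $K$, which is impossible. ∎

By Wilkie's theorem [20], a set that is first-order definable from real polynomials and the exponential function has finitely many components. This applies to $\{V<1\}\cap\Sigma$ when $V$ is computed by a finite feedforward network with piecewise polynomial, $\tanh$ or SiLU activations. No such network describes $\widetilde{\mathcal R}$ exactly. The exceptional points therefore cannot be removed from Theorem 3 by changing the projection layer or using another network of this kind.

**Remark 2.** The same example shows why we modified the layer. Take $n=2$ and $K_0=\{\frac12\le r\le\frac32\}$. Every solution in $K_0$ tends to $x_*$ or to the saddle $w=-1$. Thus $K_0$ is admissible, and $\mathcal R\cap K_0$ is dense in it.

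Suppose that $\hat f\in\mathcal M_0$ is sufficiently close to $f$ on $\mathcal R\cap K_0$. Then $K_0$ is positively invariant for $\hat f$. Since $\widehat V$ increases strictly wherever it exceeds $1$, its maximum on $K_0$ is at most $1$. It has no local maximum, so the unit circle lies in $\widehat{\mathcal R}$. The flow would then contract that circle inside $K_0$, a contradiction. Hence $\mathcal M_0$ fails even on a bounded subset of $\mathcal R$, whereas $\mathcal M$ approximates $f$ uniformly on all of $K_0$.

### B. A Complete Answer in the Plane

Call $f$ *uniformly approximable* if (5)–(6) can be achieved with $U=\emptyset$ for all $\Omega$, $K$ and $\varepsilon$.

**Theorem 5.** *Let $n=2$, and let $f$ satisfy Assumption 1.1. Then $f$ is uniformly approximable if and only if $\partial\mathcal R$ either contains no periodic orbit or is a periodic orbit.*

Periodic orbits are understood to be nonconstant. The proof is given in Appendix C.

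## VII. Examples

Suppose that $f$ has a continuous energy function on $D$ that is nonincreasing along solutions, and that no nonconstant complete solution has constant energy. By LaSalle's invariance principle, every nonempty compact invariant set contains an equilibrium. All compact sets are then admissible. Under Assumption 1, gradient systems and mechanical systems with positive definite damping are therefore uniformly approximable in every dimension.

This includes the two-machine power system used in [1],

$$\dot x_1=x_2,\qquad\dot x_2=-\tfrac12x_2-\sin(x_1+\tfrac\pi3)+\sin\tfrac\pi3.$$

Its energy $\frac12x_2^2-\cos(x_1+\frac\pi3)-x_1\sin\frac\pi3$ has derivative $-\frac12x_2^2$. The other two benchmarks of [1] are reversed Van der Pol systems, for which $\partial\mathcal R$ is the limit cycle, so Theorem 5 applies. All three benchmarks can thus be approximated uniformly on every compact subset of $\mathbb R^2$, with an exactly known model ROA contained in the true one.

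## VIII. Conclusion and Perspectives

An exactly known ROA is compatible with approximation of the dynamics on the whole domain, except near finitely many points. Such points are needed only when the ROA boundary carries a compact invariant set without equilibria.

The results concern expressivity. They do not bound the network size or show that training finds the models. In dimensions $n\ge3$, it also remains open to characterize exactly the systems that need no exceptional points.

## Appendix

### A. Proof of Lemma 4

The embeddings $z\mapsto H(sz)/s$ join $H$ smoothly to the linear map $DH(0)$. Since $\det DH(0)>0$, this map can be joined to the identity through invertible matrices. Reparameterizing and composing with $H^{-1}$, we obtain a smooth family of embeddings $F_s:\mathcal R\to\mathbb R^n$, $s\in[0,1]$, with $F_0=\mathrm{id}$ and $F_1=H^{-1}$.

Cut off the velocity $(\partial_sF_s)\circ F_s^{-1}$ outside a neighborhood of the compact set $\{(s,F_s(x)):s\in[0,1],\,x\in Z\}$. This gives a smooth, compactly supported, time-dependent field $u_s$ whose time-one map equals $H^{-1}$ near $Z$. Let $C$ bound $\|u_s\|$ and $\|Du_s\|$, and let $B$ be a closed ball containing the $(C+1)$-neighborhood of $Z$.

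Fix $\eta\in(0,1)$. By Lemma 3 and uniform continuity in $s$, there is a finite family of networks such that each $u_s$ is within $\eta$ of a member $\hat u_s$ on $B$, in value and in derivative. Put $G_k=\hat u_{(k-1)/L}/L$. Since the family is finite, the constraint in (2) holds for large $L$.

For $x\in Z$, the partial compositions $x_k$ stay in $B$, and their Jacobians satisfy $\|J_k\|\le e^{C+1}$. The pairs $(x_k,J_k)$ form the Euler scheme with step $1/L$ for

$$\dot x=u_s(x),\qquad\dot J=Du_s(x)J,$$

perturbed by $O(\eta/L)$ at each step. The discrete Grönwall inequality bounds the final error by $O(\eta+1/L)$, with constants depending only on $u$. ∎

### B. Proof of Theorem 2

#### 1) Radial charts

For a chart $\Psi$, define its radial field by $Y_\Psi(\Psi(z))=D\Psi(z)z$. Its *outer rays* are the curves $\{\Psi(r\theta):r>1\}$, $\theta\in\mathbb S$. We write $\Phi(\theta,t)=\Psi(e^t\theta)$, so that $\partial_t\Phi=Y_\Psi\circ\Phi$.

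Call $\Psi$ *$\varepsilon$-radial* if, for each $x\in\mathcal R$, there is $a\ge0$ with

$$\|f(x)+aY_\Psi(x)\|<\varepsilon.\tag{8}$$

This property is preserved when $\Psi$ is precomposed with a diffeomorphism mapping each ray from the origin onto itself.

A partition of unity gives a smooth field $X$ on $\mathcal R\setminus\{0\}$ whose distance to $f$ is below any prescribed positive continuous function. We may thus require

$$\nabla W^\top X<0,\qquad\|X(x)-f(x)\|<\min\{\varepsilon,\operatorname{dist}(x,\mathbb R^n\setminus\mathcal R)\}.\tag{9}$$

The next lemma adapts the straightening construction of [11], [12]. We give up exact straightening near the origin in order to keep smoothness there.

**Lemma 5.** *Let $X$ satisfy (9), and let $c>0$ be so small that $\|f\|<\varepsilon$ on $W_c$. There is an $\varepsilon$-radial chart with $Y_\Psi=X/(\nabla W^\top X)$ on $\{W\ge c\}$.*

*Proof.* By Assumption 1.2 and Lemma 2, there is a diffeomorphism $E:\overline B_1\to W_c$. Composing with a diffeomorphism of the ball, we may assume that $E$ fixes $0$ and preserves orientation. The field $Y_0(E(z))=DE(z)z$ points strictly outward along $\partial W_c$. Hence $\nabla W^\top Y_0>0$ on $\{c'\le W\le c\}$ for some $0<c'<c$. Set

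$$Y=(1-\chi(W))\,Y_0+\chi(W)\,\frac{X}{\nabla W^\top X},$$

where $\chi:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,c']$, and equals one near $[c,\infty)$.

We have $\nabla W^\top Y>0$ on $\{W\ge c'\}$ and $\nabla W^\top Y=1$ on $\{W\ge c\}$. So the flow $\phi_t$ of $Y$ is complete. Every backward orbit enters $W_{c'}$, stays there, and follows $Y_0$ to the origin. The expression

$$\Psi(z)=\phi_t\big(E(e^{-t}z)\big)$$

is independent of $t$ for large $t$. It defines a bijective local diffeomorphism $\mathbb R^n\to\mathcal R$, equal to $E$ near $0$, with $Y_\Psi=Y$. Finally, (8) holds with $a=0$ on $W_c$ and with $a=-\nabla W^\top X$ elsewhere. ∎

**Lemma 6.** *Let $\Psi$ be $\varepsilon$-radial and $h:\mathbb S\to\mathbb R$ smooth. There is a chart $H$ such that $V=\|H^{-1}\|^2$ satisfies (T2) and*

$$\{V<1\}=\{\Psi(r\theta):0\le r<e^{h(\theta)}\},\qquad\{V=1\}=\{\Phi(\theta,h(\theta)):\theta\in\mathbb S\}.$$

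*Proof.* Let $h_0=\min h$. Take a smooth nondecreasing $\chi$ that vanishes near $0$ and equals one on $[1,\infty)$. The map

$$R(r\theta)=r\exp\big(h_0+\chi(r)(h(\theta)-h_0)\big)\,\theta$$

is linear near $0$ and has positive radial derivative. It is a ray-preserving diffeomorphism of $\mathbb R^n$. Thus $H=\Psi\circ R$ is $\varepsilon$-radial and gives the stated sets. Since $\nabla V^\top Y_H=2V\ge0$, (8) implies (T2). ∎

#### 2) Plateaus and walls

The height bound in the next lemma does not depend on the required slope. This is essential, because the chart may be arbitrarily distorted near $\partial\mathcal R$.

**Lemma 7.** *Let $\mathcal G\subset\mathbb S\times(0,\infty)$ be open and project onto $\mathbb S$. There is $T<\infty$ such that, for every $\kappa>0$, some smooth $h:\mathbb S\to(0,T]$ satisfies, at every $\theta$,*

$$(\theta,h(\theta))\in\mathcal G\qquad\text{or}\qquad\|\nabla h(\theta)\|\ge\kappa.$$

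*Proof.* By compactness, there are an open cover $O_1,\dots,O_k$ of $\mathbb S$, heights $t_i$, and $\delta\in(0,1)$ such that

$$O_i\times[t_i-4\delta,t_i+4\delta]\subset\mathcal G.$$

In particular, $t_i>4\delta$. Put $T=\max_it_i+\delta$.

Let $(\xi_i)$ be a smooth partition of unity subordinate to the cover, and set $\rho_i=c_i-\xi_i$ with $0<c_i<1/(2k)$. Then $\{\rho_i\le0\}\subset O_i$, and $\min_i\rho_i\le-1/(2k)$ everywhere. By Sard's theorem, we can choose the $c_i$ so that $0$ is a regular value of $(\rho_i)_{i\in I}$ for every nonempty index set $I$. Compactness then gives $\gamma>0$ such that, for all $I$ and all real coefficients $a_i$,

$$\max_{i\in I}|\rho_i(\theta)|\le\gamma\quad\Longrightarrow\quad\Big\|\sum_{i\in I}a_i\nabla\rho_i(\theta)\Big\|\ge\gamma\sum_{i\in I}|a_i|.\tag{10}$$

Put $h_i=t_i-e^{\Lambda\rho_i}$. For large $\Lambda$, we have $\max_ih_i>4\delta$ everywhere. Let $h$ be the regularized maximum (see [21, Chapter I])

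$$h(\theta)=\int_{\mathbb R^k}\max_i\big(h_i(\theta)+s_i\big)\,\psi(s)\,ds,$$

where $\psi$ is a smooth probability density supported in $[-\delta,\delta]^k$. This function is smooth and $|h-\max_ih_i|\le\delta$, so $0<h\le T$.

Fix $\theta$, and call $i$ *active* if $h_i(\theta)\ge\max_jh_j(\theta)-2\delta$. Differentiating under the integral shows that $\nabla h(\theta)$ is a convex combination of the active gradients. For active $i$, we have $|h-h_i|\le3\delta$ and $h_i>0$ at $\theta$. The latter gives $e^{\Lambda\rho_i(\theta)}\le T$.

If some active $i$ has $e^{\Lambda\rho_i(\theta)}\le\delta$, then $\theta\in O_i$ and $|h(\theta)-t_i|\le4\delta$. Hence $(\theta,h(\theta))\in\mathcal G$.

Otherwise, $\delta<e^{\Lambda\rho_i(\theta)}\le T$ for all active $i$. This forces $|\rho_i(\theta)|\le\gamma$ once $\Lambda$ exceeds a bound independent of $\theta$. Since $\nabla h_i=-\Lambda e^{\Lambda\rho_i}\nabla\rho_i$, (10) gives $\|\nabla h(\theta)\|\ge\Lambda\gamma\delta$. This exceeds $\kappa$ for large $\Lambda$. ∎

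**Lemma 8.** *Let $\Psi$ be $\varepsilon$-radial with $\Omega\subset\Psi(B_1)$, and let $K\subset D$ be compact. If no outer ray is contained in $K_\varepsilon\triangleq\{x\in K:\|f(x)\|\ge\varepsilon\}$, there is a $2\varepsilon$-target for $(\Omega,K)$.*

*Proof.* Apply Lemma 7 to $\mathcal G=\{(\theta,t):t>0,\ \Phi(\theta,t)\notin K_\varepsilon\}$, and then apply Lemma 6. Condition (T2) holds, and so does (T1) because $h>0$.

Let $x=\Phi(\theta,h(\theta))\in K$. If $x\notin K_\varepsilon$, then $|\nu_V^\top f|<\varepsilon$ at $x$. Otherwise $\|\nabla h(\theta)\|\ge\kappa$. With $e=\nabla h/\|\nabla h\|$, the vector

$$D_\theta\Phi\,e+\|\nabla h\|\,Y_\Psi(x)$$

is tangent to $\{V=1\}$. Hence $|\nu_V^\top Y_\Psi|\le C\|Y_\Psi\|/\kappa$ at $x$, where $C$ is the maximum of $\|D_\theta\Phi\|/\|\partial_t\Phi\|$ on $\mathbb S\times[0,T]$. By (8),

$$|\nu_V(x)^\top f(x)|<\varepsilon+C\,\frac{\|f(x)\|+\varepsilon}{\kappa}.$$

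Neither $C$ nor the compact set $\Phi(\mathbb S\times[0,T])$ depends on $\kappa$. So the right side is at most $2\varepsilon$ for large $\kappa$. ∎

#### 3) Steering the rays past finitely many points

**Lemma 9.** *Let $n\ge2$, and let $\Psi$ be $\varepsilon$-radial. There is a finite set $A\subset\mathcal R\setminus\Psi(\overline B_1)$ with the following property. For every open $U\supset A$, there is a $2\varepsilon$-radial chart that equals $\Psi$ on $B_1$ and all of whose outer rays meet $U$.*

*Proof.* For small $\eta>0$, take a maximal $\eta$-separated set $\{p_i\}\subset\mathbb S$ in the geodesic distance. The balls of radius $\eta$ about these points cover $\mathbb S$. By volume comparison, each $p_i$ has fewer than $m$ other points within distance $4\eta$, where $m$ depends only on $n$. Greedy coloring assigns colors $j(i)\in\{1,\dots,m\}$ so that the balls of radius $2\eta$ about points of one color are disjoint. Define

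$$A=\{\Phi(p_i,\,j(i)-\tfrac12)\}_i.$$

Fix a smooth $\beta:[0,1]\to[0,1]$ that vanishes near the endpoints and has $\beta(\frac12)=1$. For $\delta\in(0,1)$, let $\lambda$ be an increasing diffeomorphism of $[0,2\eta]$ with $\lambda(s)=\delta s$ on $[0,\eta]$ and $\lambda(s)=s$ near $2\eta$.

For $t\in[j-1,j]$, define a diffeomorphism $\vartheta_t$ of $\mathbb S$ as follows. In each $2\eta$-ball of color $j$, use geodesic polar coordinates and replace the radius $s$ by

$$s+\beta(t-j+1)\big(\lambda(s)-s\big).$$

Outside these balls, and for $t\notin[0,m]$, let $\vartheta_t$ be the identity. This is a smooth isotopy with $\|\partial_t\vartheta_t\|\le2\eta\|\beta'\|_\infty$ for every $\delta$.

Define the chart $\Psi'(e^t\theta)=\Phi(\vartheta_t(\theta),t)$, with $\Psi'(0)=0$. Its radial field differs from $Y_\Psi$ by $D_\theta\Phi\,\partial_t\vartheta_t$, and only on the compact set $\Phi(\mathbb S\times[0,m])$. Thus $\|Y_{\Psi'}-Y_\Psi\|\le C\eta\|Y_\Psi\|$, with $C$ independent of $\eta$ and $\delta$. On that set, (8) gives

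$$\|f+aY_{\Psi'}\|<\varepsilon+C\eta(\|f\|+\varepsilon).$$

Fix $\eta$ so that the right side is at most $2\varepsilon$. This also fixes $A$.

Every $\theta$ lies within $\eta$ of some $p_i$. At time $t=j(i)-\frac12$, the point $\vartheta_t(\theta)$ lies within $\delta\eta$ of $p_i$. Given $U$, a small enough $\delta$ therefore makes every outer ray of $\Psi'$ meet $U$. ∎

#### 4) Completion of the proof

Take $X$, $c$ and $\Psi$ as in Lemma 5. Precomposing with a dilation does not change $Y_\Psi$, so we may assume that $\Omega\subset\Psi(B_1)$. Since $\varepsilon$ is arbitrary, it suffices to construct $4\varepsilon$-targets.

*Item 1.* By Lemma 8, it suffices to show that no outer ray lies in $K_\varepsilon$. Suppose that one does. It avoids $W_c$, so it can be reparameterized as a solution $x:(\tau,0)\to K_\varepsilon$ of $\dot x=X(x)$, with $W(x(t))\to\infty$ as $t\downarrow\tau$. All its limit points as $t\downarrow\tau$ lie in $K_\varepsilon\cap\partial\mathcal R$.

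Suppose that $\tau$ is finite. The speed is bounded, so $x(t)$ has a limit $p\in K\cap\partial\mathcal R$. The solution $y(t)=\pi(t-\tau,p)$ stays outside $\mathcal R$. By (9), for $t>\tau$ near $\tau$,

$$\|\dot x-\dot y\|\le\|X(x)-f(x)\|+\|f(x)-f(y)\|\le(1+\ell)\|x-y\|,$$

where $\ell$ is a Lipschitz constant of $f$ near $p$. Grönwall's inequality gives $x=y$, which contradicts $x(t)\in\mathcal R$.

Hence $\tau=-\infty$. By the Arzelà–Ascoli theorem, a subsequence of the translates $x(\cdot-k)$ converges locally uniformly to a curve $y:\mathbb R\to K_\varepsilon\cap\partial\mathcal R$. By (9), $y$ solves (1). The closure of its orbit is a compact invariant subset of $K\cap\partial\mathcal R$ on which $\|f\|\ge\varepsilon$. This contradicts admissibility.

*Item 2.* For $n=1$, the set $\partial\mathcal R$ has at most two points, so every $K$ is admissible. For $n\ge2$, take $A$ and $\Psi'$ from Lemma 9. No outer ray of $\Psi'$ lies in $K\setminus U$. Lemma 8 then gives a $4\varepsilon$-target for $(\Omega,K\setminus U)$. ∎

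### C. Proof of Theorem 5

#### 1) Sufficiency

Assumption 1.2 holds because $n=2$. By the Poincaré–Bendixson theorem, a nonempty compact invariant set without equilibria contains a periodic orbit. So if $\partial\mathcal R$ contains no periodic orbit, every $K$ is admissible and Theorem 3 applies.

Now let $\partial\mathcal R=\Gamma$ be a periodic orbit. Then $\mathcal R$ is a simply connected component of $\mathbb R^2\setminus\Gamma$, so it is the bounded one. Choose $C>0$ with $\Omega\subset W_C$, and put $Z=\overline{\mathcal R}\setminus W_C^\circ$. This set is compact and contains no equilibrium.

We use a rotated vector field, as in [22]. Rotate $f$ by a small angle so that it points out of $\mathcal R$ along $\Gamma$, and approximate the result by a smooth field $F$. We can arrange that, on $Z$, the fields $F$ and $f$ are linearly independent and $\|F-f\|<\varepsilon$, and that $F$ points strictly out of $Z$ along $\partial Z$. The Poincaré–Bendixson theorem in backward time gives a periodic orbit $\Gamma'$ of $F$ in $Z^\circ$. This smooth curve is transverse to $f$, and its unit normal satisfies $|\nu^\top f|=|\nu^\top(f-F)|<\varepsilon$.

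Apply Lemma 5 with $c<C$ and with $X$ so close to $f$ that it is transverse to $\Gamma'$. Then $\Psi^{-1}(\Gamma')$ is a simple closed curve transverse to the rays. The polar angle is strictly monotone along it, and its winding number is $\pm1$. It is therefore a smooth graph $r=e^{h(\theta)}$.

Lemma 6 gives $V$ with $\{V=1\}=\Gamma'$, so (T2) and (T3) hold. The connected set $W_C$ contains $0$ and avoids $\Gamma'$, which gives (T1). Now apply Theorem 1 with $K'=K$.

#### 2) Necessity

Let $f$ be uniformly approximable, and let $\Gamma\subset\partial\mathcal R$ be a periodic orbit. We show that $\partial\mathcal R=\Gamma$.

Take a short transversal segment $\Sigma$, with coordinate $s$, that meets $\Gamma$ only at $s=0$. The connected set $\mathcal R$ lies on one side of $\Gamma$, so we may assume that $\mathcal R\cap\Sigma\subset\{s>0\}$. By invariance, $\mathcal R\cap\Sigma$ accumulates at $0$. The backward first-return map $P$ is continuous and increasing on some interval $[0,s_1]$, with $P(0)=0$.

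If $P(s)\ge s$ for some $s\in(0,s_1]$, then $P([0,s])\supset[0,s]$. Every forward orbit from $[0,s]$ would return to this segment forever, although the segment meets $\mathcal R$. Hence $P(s)<s$ and $P^k(s)\to0$ on $(0,s_1]$.

Fix $s_0\in(0,s_1]\cap\mathcal R$ and take $\Omega=\{s_0\}$. Let $K\subset D$ be a compact neighborhood of $\Sigma$ and of the arcs that define $P$. Choose $\hat f$ satisfying (5)–(6) with $U=\emptyset$ and $\varepsilon$ small. By transversality and Grönwall's inequality, its backward first-return map $\widehat P$ is defined on $[0,s_1]$ and is close to $P$. It is continuous and injective, hence increasing. We may assume that

$$\widehat P(s_0)<s_0,\qquad\widehat P^2(s_0)<P(s_0).$$

The iterates $\widehat P^k(s_0)$ decrease. They remain positive because they lie in $\widehat{\mathcal R}\subset\mathcal R$. Their limit $s_*<P(s_0)$ is a fixed point of $\widehat P$. It lies on a periodic orbit of $\hat f$ contained in $\partial\widehat{\mathcal R}$. Since $\partial\widehat{\mathcal R}$ is a Jordan curve, it equals that orbit and meets $\Sigma$ only at $s_*$. Therefore

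$$[P(s_0),s_0]\subset(s_*,s_0]\subset\widehat{\mathcal R}\subset\mathcal R.$$

Iterating $P$ gives $(0,s_0]\subset\mathcal R$.

For $s\in(0,s_0]$, close the orbit arc of $f$ from $P(s)$ to $s$ by the segment between these points. This loop lies in $\mathcal R$. Since $\mathcal R$ is simply connected, the loop has winding number zero about every point outside $\mathcal R$. As $s\to0$, the loops converge to $\Gamma$. Hence every point enclosed by $\Gamma$ belongs to $\mathcal R$. As $\mathcal R$ is connected and avoids $\Gamma$, we conclude that $\partial\mathcal R=\Gamma$. ∎
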